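\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bY}{\mathbf{Y}}

\title{\bf A Short Proof of Backfitting Convergence on
Independence-Encouraging Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence-encouraging subsampling (IES) lowers the cost of fitting an
additive model by selecting a subsample that resembles an orthogonal array.
Zhang, Wang, Zhang and Wang (2023) proved that, for two predictors, local
linear backfitting on such a subsample converges to a unique solution with
probability tending to one. We give a short, self-contained proof. Rounding
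the predictors to the subsampling grid barely changes the smoother matrices,
and the rounded smoothers inherit the orthogonality of the array through one
matrix identity. The same proof covers any fixed number of predictors, a case
left open in that paper, and relaxes the bandwidth condition from
$nh^4\to\infty$ to $nh^2\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Additive models are commonly fitted by backfitting, which smooths partial
residuals against one predictor at a time. On a large dataset each smoothing
step is expensive, and with strongly dependent predictors it is unclear
whether the iteration settles down. A well-chosen subsample can remove both
difficulties.

The convergence of backfitting has been examined for several kinds of
smoothers. For two predictors, \citet{buja} showed that it suffices for the
product of the smoother matrices to have norm below one. \citet{or} verified
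this for centered local polynomial smoothers when the predictors are weakly
dependent, and \citet{opsomer} considered more predictors. \citet{xia} studied
the bivariate Nadaraya--Watson case through the nonnegativity of its weights,
a property that local linear weights lack. \citet{mln} allowed general
dependence by passing to a different estimator, smooth backfitting.
\citet{gho} bounded the norm of the backfitting matrix for two crossed
categorical factors.

\citet{ies} introduced independence-encouraging subsampling (IES), which
selects a subsample close to an orthogonal array (OA). Their main convergence
result, Theorem~4, says that bivariate local linear backfitting on this
subsample converges to a unique solution, with no weak dependence condition on
the population. Their proof, the only one we know of, expands the entries of a
product of smoother matrices into integrals and shows that the leading terms
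cancel. It rests on six lemmas about boundary corrections, their Lipschitz
constants, and Riemann sums in one and two dimensions.

We prove the theorem without expanding that product. Let $P_j$ average a
vector within the bins of the $j$th predictor, and let $J$ take its overall
mean. On an OA, $P_jP_k=J$ for $j\ne k$. A smoother $\bar S_j$ computed from
rounded predictors sees only the bins, so $P_j\bar S_j=\bar S_j=\bar S_jP_j$.
Therefore
\begin{equation}\label{eq:key}
\bar S_j(I-J)\bar S_k=\bar S_j(P_jP_k-J)\bar S_k ,
\end{equation}
which is zero on an OA and small on an IES subsample. The only analysis left
is a univariate check that rounding barely changes a smoother. The argument
needs no formula for the limiting weights and no two-dimensional Riemann sum.
It also applies to any fixed number of predictors and to smaller bandwidths.

Both ingredients are classical. The identity $P_jP_k=J$ expresses
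orthogonality of factors in the analysis of variance \citep[see][]{tjur}.
Rounding, or binning, is a standard way to speed up kernel estimators
\citep{fm,hw}. Our contribution is to combine them through \eqref{eq:key}. The
preliminary fact that an IES subsample is nearly an OA is due to \citet{ies},
and we include its proof for completeness.

Section~\ref{sec:back} fixes the notation for backfitting and OAs.
Section~\ref{sec:ies} describes IES and states the results, and
Section~\ref{sec:disc} discusses their scope. All proofs are in
Appendix~\ref{sec:proofs}; none of them relies on a cited result.

\section{Backfitting and Orthogonal Arrays}\label{sec:back}

\subsection{Local linear backfitting}

Fix $p\ge2$. We fit the model $y=\mu+m_1(x_1)+\dots+m_p(x_p)+\epsilon$ to
observations $(x_{i1},\dots,x_{ip},y_i)$, $i=1,\dots,n$, with predictors in
$[0,1)^p$. For a kernel $K$, write $K_t(u)=u^tK(u)$, $t=0,1,2$. For the $j$th
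predictor, with bandwidth $h_j$, define $n\times n$ matrices
\[
[A_t]_{il}=\frac1{nh_j}K_t\Big(\frac{x_{lj}-x_{ij}}{h_j}\Big),
\qquad D_t=\operatorname{diag}(A_t\one),
\]
where $\one$ is the vector of ones. The local linear smoother matrix is
\begin{equation}\label{eq:S}
S_j=(D_0D_2-D_1^2)^{-1}(D_2A_0-D_1A_1).
\end{equation}
Its centered version is $S_j^*=(I-J)S_j$, where $J=\one\one^\top/n$.

Let $\bY=(y_1,\dots,y_n)^\top$. The intercept is estimated by the mean
response, and the vectors $\bm_j$ of fitted component values are sought as a
solution of
\begin{equation}\label{eq:bf}
\bm_j=S_j^*\Big(\bY-\sum_{k\ne j}\bm_k\Big),\qquad j=1,\dots,p.
\end{equation}
The intercept does not enter because $S_j^*\one=0$. A \emph{sweep} overwrites
$\bm_1,\dots,\bm_p$ in turn with the current right side of \eqref{eq:bf}. The
backfitting algorithm repeats such sweeps.

\subsection{OAs and balance}

An OA$(n,p,q,2)$ is an $n\times p$ array on the levels $0,\dots,q-1$ in which
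every two columns show each ordered pair of levels $n/q^2$ times. To compare
data with an OA, cut $[0,1)$ into $q$ equal \emph{bins} and let
$z_{ij}=\lfloor qx_{ij}\rfloor$. Products of bins are called \emph{cells}. Put
\[
n_j(a)=\#\{i:z_{ij}=a\},\qquad n_{jk}(a,b)=\#\{i:z_{ij}=a,\ z_{ik}=b\}.
\]

\begin{definition}
The observations, or the array $(z_{ij})$, are \emph{balanced} if for each $j$
the $q$ counts $n_j(a)$ differ by at most one, and for each $j\ne k$ the $q^2$
counts $n_{jk}(a,b)$ differ by at most one.
\end{definition}

In the terminology of \citet{xu}, such an array has weak strengths one and
two. When $q^2$ divides $n$, it is an OA.

\section{Independence-Encouraging Subsampling}\label{sec:ies}

\subsection{Balance of IES subsamples}

Given full data of size $N$, an \emph{IES subsample} is any set of $n$
observations that minimizes
\[
L=\sum_{1\le i<l\le n}\delta_{il}^2,\qquad
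\delta_{il}=\#\{j:z_{ij}=z_{lj}\}.
\]
The notation of Section~\ref{sec:back} always refers to the subsample. Limits
are taken as $N\to\infty$, with $n$, $q$ and $h_j$ depending on $N$. The first
three assumptions are those of \citet{ies}.

\begin{assumption}\label{a1}
The $N$ predictor vectors are independent draws from a density on $[0,1]^p$
that lies between two positive constants.
\end{assumption}

\begin{assumption}\label{a2}
For a fixed positive integer $\lambda$ we have $n=\lambda q^2+O(q)$, and there
is an OA$(q^2,p+1,q,2)$.
\end{assumption}

\begin{assumption}\label{a3}
We have $n\to\infty$ and $n=O(N^\nu)$, where $0<\nu<2/p$.
\end{assumption}

In particular, $q$ is of exact order $\sqrt n$. Let $F_{jk}$ be the empirical
distribution function of predictors $j$ and $k$ in the subsample.

\begin{theorem}\label{thm:bal}
Under Assumptions \ref{a1}--\ref{a3}, with probability tending to one, every
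IES subsample is balanced and satisfies
\[
\max_{j\ne k}\ \sup_{u,v\in[0,1]}|F_{jk}(u,v)-uv|=O(n^{-1/2}).
\]
\end{theorem}

For $n$ of order $N^\nu$, the bound is Theorem~3 of \citet{ies}. Only the
balance is used below, and it is the only place where probability enters.

\subsection{Backfitting on IES subsamples}

Two further assumptions concern the smoothers.

\begin{assumption}\label{a4}
The kernel $K$ is a symmetric probability density that vanishes outside
$[-1,1]$ and is Lipschitz on $[-1,1]$.
\end{assumption}

\begin{assumption}\label{a5}
For every $j$, $h_j\to0$ and $nh_j^2\to\infty$.
\end{assumption}

Assumption~\ref{a4} is again that of \citet{ies}; it allows jumps at $\pm1$,
as in the uniform kernel. Assumption~\ref{a5} is weaker than theirs, which
requires $nh_j^4\to\infty$. We write $\|\cdot\|$ for the maximum norm of a
vector and for the induced matrix norm, the largest absolute row sum.

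\begin{theorem}\label{thm:main}
Fix $p\ge2$. Under Assumptions \ref{a1}--\ref{a5}, with probability tending to
one, the following holds for every IES subsample. The smoothers \eqref{eq:S}
are well defined,
\begin{equation}\label{eq:prod}
\|S_j^*S_k^*\|=O\Big(\frac1{\sqrt n\,h_j}+\frac1{\sqrt n\,h_k}\Big)
\qquad(j\ne k),
\end{equation}
the equations \eqref{eq:bf} have exactly one solution, and backfitting
converges to it geometrically from any starting value.
\end{theorem}

The case $p=2$ contains Theorem~4 of \citet{ies}. In that case, eliminating
$\bm_2$ from \eqref{eq:bf} gives their expression
$\bm_1=\{I-(I-S_1^*S_2^*)^{-1}(I-S_1^*)\}\bY$, and exchanging the indices
gives $\bm_2$.

\section{Discussion}\label{sec:disc}

Backfitting converges on an IES subsample because a smoother whose window
spans many bins acts essentially on bin averages, and the bin averages of
different predictors are nearly orthogonal. The condition $nh_j^2\to\infty$
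says precisely that the number of bins in a window grows.

Like the theorem of \citet{ies}, Theorem~\ref{thm:main} concerns exact
minimizers of $L$. Its proof applies to any balanced subsample, however it was
found. We make no claim about the sequential algorithm that those authors use
in practice. Bounding the imbalance of its output is a natural next step.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $N$ is large. The constants in $O(\cdot)$ are nonrandom and
uniform over all indices and all balanced subsamples.

\subsection{Proof of Theorem \ref{thm:bal}}

We follow the construction and occupancy argument of \citet{ies}. Where they
invoke a bound of \citet{xu}, we use the counting identity behind it.

\begin{proof}
Counting the quadruples $(i,l,j,k)$ with $z_{ij}=z_{lj}$ and $z_{ik}=z_{lk}$
in two ways gives
\[
2L+np^2=\sum_j\sum_a n_j(a)^2+\sum_{j\ne k}\sum_{a,b}n_{jk}(a,b)^2 .
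\]
Each inner sum adds the squares of a fixed number of integers with total $n$.
It is smallest exactly when these differ by at most one, since otherwise
moving a unit from the largest to the smallest lowers it. Hence, if some
subsample is balanced, then every minimizer of $L$ is balanced.

To find one, sort an OA$(q^2,p+1,q,2)$ by its last column and delete that
column. The resulting $q^2$ rows are distinct. They form $q$ consecutive
blocks, each showing every level once in every column. Run through this list
cyclically and stop after $n$ rows. At most one block and one cycle are
incomplete, so the array obtained is balanced. As $n\le(\lambda+1)q^2$, no row
occurs more than $\lambda+1$ times.

A subsample with this array exists whenever each of the $q^p$ cells contains
at least $\lambda+1$ observations. Split the full data into $\lambda+1$ nearly
equal groups, and let $c>0$ bound the density from below. The probability that
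some group misses some cell is at most
\[
(\lambda+1)\,q^p\exp\{-c\lfloor N/(\lambda+1)\rfloor q^{-p}\}.
\]
This tends to zero because $q^p=O(N^{\nu p/2})$ and $\nu p/2<1$, which proves
the claim of balance.

In a balanced subsample, for fixed $j\ne k$, the integers
$n_{jk}(a,b)-\lambda$ cannot take both signs. Thus
\begin{equation}\label{eq:count}
\sum_b|n_{jk}(a,b)-\lambda|=|n_j(a)-\lambda q|\le 1+|n/q-\lambda q|=O(1).
\end{equation}
Summing over $a$ shows that any $r$ cells of the $(j,k)$ plane hold
$\lambda r+O(q)$ points. The number of cells inside $[0,u]\times[0,v]$ and the
number meeting it are both $q^2uv+O(q)$. Hence $nF_{jk}(u,v)=nuv+O(q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $[P_j]_{il}=1/n_j(z_{ij})$ if $z_{ij}=z_{lj}$, and $[P_j]_{il}=0$
otherwise. The first lemma says that these averaging matrices are nearly
orthogonal.

\begin{lemma}\label{lem:orth}
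Under Assumptions \ref{a2} and \ref{a3}, a balanced subsample has
$\|P_jP_k-J\|=O(1/q)$ for $j\ne k$.
\end{lemma}

\begin{proof}
With $a=z_{ij}$ and $b=z_{lk}$, we have
$[P_jP_k]_{il}=n_{jk}(a,b)/\{n_j(a)n_k(b)\}$. The $i$th absolute row sum of
$P_jP_k-J$ is therefore
\[
\sum_b\Big|\frac{n_{jk}(a,b)}{n_j(a)}-\frac{n_k(b)}n\Big|
\le\sum_b\frac{|n_{jk}(a,b)-\lambda|}{n_j(a)}
+\sum_b\Big|\frac\lambda{n_j(a)}-\frac{n_k(b)}n\Big|.
\]
The first sum on the right is $O(1/q)$ by \eqref{eq:count}. In the second,
both fractions equal $1/q+O(1/q^2)$.
\end{proof}

Let $\bar A_t$, $\bar D_t$ and $\bar S_j$ be the matrices in \eqref{eq:S} with
each $x_{ij}$ rounded down to $z_{ij}/q$. The second lemma bounds the effect
of this rounding.

\begin{lemma}\label{lem:round}
Under Assumptions \ref{a2}--\ref{a5}, on a balanced subsample $S_j$ and
$\bar S_j$ are well defined, have norm $O(1)$, and satisfy
$\|S_j-\bar S_j\|=O\{1/(qh_j)\}$.
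\end{lemma}

\begin{proof}
Write $h=h_j$, $z_i=z_{ij}$ and $\eta=1/(qh)$, so that $1/q\le\eta\to0$. For
$t=0,1,2$,
\[
\omega_t:=\eta\sum_{r\in\mathbb Z}\ \sup_{|u-r\eta|\le\eta}
|K_t(u)-K_t(r\eta)|=O(\eta).
\]
Indeed, the supremum is $O(\eta)$ on each of the $O(1/\eta)$ intervals inside
$(-1,1)$, is $O(1)$ on the at most six intervals containing $1$ or $-1$, and
is zero on the rest.

Rounding moves the argument $(x_{lj}-x_{ij})/h$ to $(z_l-z_i)\eta$, a shift of
at most $\eta$. By balance, each bin has total weight
$n_j(a)/(nh)=\eta\{1+O(1/q)\}\le2\eta$. Grouping the entries of a row by bin,
we get
\begin{equation}\label{eq:A}
\|A_t-\bar A_t\|\le2\omega_t=O(\eta),\qquad
\|\bar A_t\|\le2\eta\sum_{r\in\mathbb Z}|K_t(r\eta)|=O(1).
\end{equation}
The same bounds hold for $D_t-\bar D_t$ and $\bar D_t$, whose entries are row
sums of these matrices.

It remains to bound the denominator in \eqref{eq:S} from below. Let
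$U_i=[-z_i\eta,(q-z_i)\eta]$. Then
\[
[\bar D_t]_{ii}=\eta\sum_{a=0}^{q-1}K_t\{(a-z_i)\eta\}+O(1/q)
=\int_{U_i}u^tK(u)\,du+O(\eta),
\]
because the Riemann sum has error at most $\omega_t$. Consequently
\[
[\bar D_0\bar D_2-\bar D_1^2]_{ii}
=\frac12\int_{U_i}\int_{U_i}(u-v)^2K(u)K(v)\,du\,dv+O(\eta).
\]
The interval $U_i$ contains $0$ and has length $1/h\ge2$, so it contains
$[0,1]$ or $[-1,0]$. By the symmetry of $K$, the double integral is at least
its value over $[0,1]^2$. That value is a positive constant, since $K$ has
mass $1/2$ on $[0,1]$.

By \eqref{eq:A}, the diagonal matrices $D_0D_2-D_1^2$ and
$\bar D_0\bar D_2-\bar D_1^2$ differ by $O(\eta)$. Their inverses therefore
exist, are bounded, and differ by $O(\eta)$. So each of the two factors in
\eqref{eq:S} has norm $O(1)$ and changes by $O(\eta)$ under rounding, and the
same is true of their product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
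By Theorem~\ref{thm:bal}, it suffices to treat a balanced subsample. The entry
$[\bar S_j]_{il}$ depends on $i$ and $l$ only through $z_{ij}$ and $z_{lj}$.
Hence $P_j\bar S_j=\bar S_j=\bar S_jP_j$, and \eqref{eq:key} holds. For
$j\ne k$, Lemmas \ref{lem:orth} and \ref{lem:round} give
\[
\|\bar S_j(I-J)\bar S_k\|
\le\|\bar S_j\|\,\|P_jP_k-J\|\,\|\bar S_k\|=O(1/q).
\]
By Lemma~\ref{lem:round} and $\|I-J\|\le2$, removing the bars changes the left
side by $O\{1/(qh_j)+1/(qh_k)\}$. Since $S_j^*S_k^*=(I-J)S_j(I-J)S_k$, this
proves \eqref{eq:prod}. In particular, for large $N$,
\[
\theta:=(p-1)^2\max_{j\ne k}\|S_j^*S_k^*\|<1 .
\]

A sweep is an affine map $\bm\mapsto G\bm+\mathbf g$ on $\mathbb R^{np}$, and
its fixed points are exactly the solutions of \eqref{eq:bf}. Its linear part
$G$ is the sweep with $\bY=0$. Run the algorithm with $\bY=0$ from any start,
and let $\bv_s\in\mathbb R^n$ be the vector produced by the $s$th single
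update. Read the subscripts of $S^*$ modulo $p$. For $s\ge2p-1$, using the
update rule twice gives
\[
\bv_s=-S_s^*\sum_{a=1}^{p-1}\bv_{s-a}
=\sum_{a=1}^{p-1}\sum_{b=1}^{p-1}S_s^*S_{s-a}^*\bv_{s-a-b}.
\]
Each product involves two different predictors. So $\|\bv_s\|$ is at most
$\theta$ times the largest of the preceding $2p-2$ norms, and $\bv_s\to0$.
Thus $G^r\to0$ as $r\to\infty$, that is, $G$ has spectral radius below one.
The sweep therefore has the unique fixed point $(I-G)^{-1}\mathbf g$, and its
iterates converge to it geometrically from any start.
\end{proof}

\end{document}
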